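# The Top of a Grammar Lattice Can Be Unique and Hard to Find

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muresan organizes the induction of Lexicalized Well-Founded Grammars around a lattice of parsing preserving grammars, whose top element is to be learned from representative examples and a conform sublanguage. We prove lower bounds for this task that hold even when the data determine the grammar uniquely and the semantic constraints merely concatenate meanings. Unless NP = RP, no randomized polynomial time algorithm can always find one rule missing from a fixed set of 21 rules. On such uniquely determining data of length $N$, the top of a lattice $\mathcal L$ can be found in time $N^{O(1+\log|\mathcal L|)}$. The exponent cannot be lowered to $o(\log|\mathcal L|)$ unless CNF satisfiability with unbounded clause width has randomized subexponential algorithms. Finally, under the Learning with Errors assumption, there are targets and sentence distributions for which no efficient learner can even predict grammaticality non-negligibly better than chance.

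## 1 Introduction

Treebanks are expensive, so it matters whether weaker supervision can support efficient grammar induction. Muresan [Mur05] proposes such a form of supervision for Lexicalized Well-Founded Grammars (LWFGs). The learner receives one simplest example of each rule, together with a set of sentences and all their categorized constituents. Unfolding the target's rules while preserving the parses of the examples produces a lattice, with the target at the top. A condition called *conformity* makes every downward step in this lattice lose part of the data. Theorem 4 of [Mur05] concludes that a greedy procedure, Top, always climbs back to the target. The model is developed further in [MR07, Mur10, Mur12].

Related problems are known to be hard under other forms of supervision. Regular patterns and shuffle ideals can be viewed as single rules over a fixed ambiguous grammar. Consistency with positive and negative examples is NP-complete for the former [MSS00], and prediction is cryptographically hard for the latter [AAEK13]. Andreas [And12] reduces satisfiability to parameter setting, with one positive sentence per clause and an ambiguous grammar built from the formula. On the positive side, grammars with bounded rule length are learnable from equivalence and nonterminal membership queries [Ang87]. We know of no earlier time lower bound for conform data. The difficulty is that a reduction must list the constituents of all its sentences, and a witness for every step in the target's lattice, without knowing the target.

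In this paper we construct such data. The lower bounds hold for targets with three nonterminals, unique parse trees and no unary rules, and only one rule is unknown. We obtain NP-hardness under randomized reductions, a running time that is tight in terms of the lattice size, and a tight bound on the extra annotation needed. The last two are conditional on the hardness of CNF satisfiability. Under the Learning with Errors assumption [Reg09], the obstacle persists whatever kind of hypothesis the learner uses. Since Top runs in polynomial time, these results conflict with Theorem 4 of [Mur05], and we give an unconditional counterexample to that theorem.

Several ingredients are borrowed. Treating examples as programs that run on a hidden key follows [PW90, KV94], and Learning with Errors was used for hardness of learning in [KS09]. We also use the isolation lemma [VV86] and the grouping of variables from [PaW10]. Our contribution is the encoding of these problems into conform data.

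Section 2 fixes the class of grammars. Section 3 states the induction problem and proves the upper bound. In Section 4 we introduce grammars that store a counter in their constituent boundaries, and in Section 5 we build their data and determine their lattices. The lower bounds are proved in Section 6, and Section 7 concludes. Appendix A contains the counterexample.

## 2 Flat Lexicalized Well-Founded Grammars

We work with LWFGs whose constraints are as simple as possible and are known to the learner.

**Definition 1.** A *flat LWFG* is a context-free grammar $G$ without empty right hand sides, with a partial order on its nonterminals such that:

1. The start symbol $S$ is the greatest nonterminal.
2. Every nonterminal $A$ has a rule whose right hand side contains only words and nonterminals strictly below $A$.

We identify $G$ with its set of rules. A *syntagma* is a pair $(w,A)$ of a string and a category, the categories being the nonterminals. A rule is *terminal* if its right hand side contains only words.

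These are LWFGs in the sense of [Mur05]. Each word has its own preterminal, which we write as the word itself. The preterminal rules are given and are not counted. The semantic molecule of $(w,A)$ consists of $A$ and the list of the meanings of the words of $w$. Every constraint concatenates these lists and sets the category.

**Definition 2.** A rule $r$ *derives* a syntagma in $G$ if the syntagma has a parse tree with $r$ at the root. A *sublanguage* $E_\sigma$ of $G$ is the set of syntagmas at the nonterminal nodes of the parse trees of finitely many sentences of $G$. The *semantics* $\mathbb S_G(r)$ is the set of members of $E_\sigma$ that $r$ derives in $G$.

**Definition 3.** Let $h(r)$ be the least height of a parse tree with $r$ at the root, where a terminal rule has height 1. A set $E_R$ is a *representative example set* of $G$ if there is a bijection $r\mapsto\sigma_r$ from $G$ to $E_R$ such that $\sigma_r$ has a parse tree of height $h(r)$ with $r$ at the root.

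In [Mur05] this minimality is expressed through ground derivation length. The two formulations agree when parse trees are unique, as they are for all the targets in our lower bounds.

## 3 Conform Grammars and Determining Inputs

**Definition 4.** Let $r=A\to\alpha B\gamma$ and $r_B=B\to\beta$ be distinct rules of a grammar $H$. Let $H'$ result from replacing $r$ by $r'=A\to\alpha\beta\gamma$. This is a *derivation step* if both $r$ in $H$ and $r'$ in $H'$ derive the example attached to $r$, which is then attached to $r'$. The inverse operation is a *generalization step*. The *lattice* $\mathcal L(G)$ consists of the grammars reachable from $G$ by zero or more derivation steps.

Every parse tree of $H'$ expands to a parse tree of $H$. Hence $\mathbb S_{H'}(r')\subseteq\mathbb S_H(r)$.

**Definition 5.** A grammar $G$ with representative example set $E_R$ is *conform* with respect to a sublanguage $E_\sigma\supseteq E_R$ if:

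1. Each member of $E_\sigma$ is derived by exactly one rule of $G$.
2. No generalization step applied to $G$ strictly enlarges the semantics of the modified rule.
3. Every derivation step from a grammar in $\mathcal L(G)$ strictly shrinks the semantics of the modified rule. The step is also *determinate*: $r_B$ is the only rule usable at that occurrence of $B$, and the only rule with right hand side $\beta$.

These are the hypotheses of [Mur05, Theorem 4], with determinacy required in both directions. We strengthen them, so that the learner never lacks information.

**Definition 6.** A flat LWFG *fits* an input $(E_R,E_\sigma)$ if it has $E_R$ as a representative example set and derives every member of $E_\sigma$. The input is *determining* if exactly one flat LWFG fits it, and this grammar, the *target*, is conform with respect to $E_\sigma$.

We write $N$ for the length of the input and $\mathcal L$ for the lattice of the target. A *learner* is a randomized algorithm. It *succeeds* on an input if it returns the target with probability at least $2/3$. Logarithms are to base 2.

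**Lemma 1.** *If the right hand sides of a conform grammar $G$ contain $k$ occurrences of nonterminals in total, then $|\mathcal L(G)|\ge2^k$.*

*Proof.* For each rule $r$, fix a tree $T_r$ of $\sigma_r$ as in Definition 3. Every rule used below its root has a smaller value of $h$. Choose any subset of the $k$ occurrences. Take the rules in order of decreasing $h$, and unfold each chosen occurrence along $T_r$ until only words remain in its place. The rules used below the root of $T_r$ are still unmodified, so these are derivation steps.

Two different subsets of the occurrences in one rule give different right hand sides: at the first occurrence where they differ, one has a nonterminal and the other a word. Two different rules $r,\tilde r$ cannot unfold to the same rule in this way, since $\tilde r$ would then derive $\sigma_r$ in $G$. So the $2^k$ grammars are distinct. □

**Theorem 1.** *The target of a determining input can be found deterministically in time $N^{O(1+\log|\mathcal L|)}$.*

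*Proof.* Start from the bottom grammar $\{A\to w:(w,A)\in E_R\}$. For $k=0,1,2,\dots$, try all ways to replace $k$ disjoint factors of its right hand sides by nonterminals. A replacement is specified by two positions and a category, so there are at most $N^{3k}$ candidates. Chart parsing and the usual fixpoint computation of least heights decide in polynomial time whether a candidate is a flat LWFG that fits the input. Only the target passes this test. By Lemma 1 it appears for some $k\le\log|\mathcal L|$. □

## 4 Counter Grammars

The grammars of this section use long runs of a filler word $o$. The point at which a run is divided between constituents stores the value of a counter, and this value is not visible in the string.

**Definition 7.** A *counter system* consists of integers $q,R\ge2$, a finite alphabet $\Lambda$, and strictly increasing partial maps
$$\tau_{a,v}:\{0,\dots,R\}\to\{0,\dots,R\},\qquad a\in\Lambda,\quad v\in[q]=\{0,\dots,q-1\}.$$
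There are two special letters $z,e\in\Lambda$. For every $v$, the map $\tau_{e,v}$ is the identity, and $\tau_{z,v}$ is its restriction to $\{0\}$. A *key* $b\in[q]^n$ *accepts* $a_1\cdots a_n\in\Lambda^n$ if $\tau_{a_n,b_n}\circ\cdots\circ\tau_{a_1,b_1}$ is defined at $0$.

Put $C=R+1$ and $D=Cq$. The lexicon is $\Lambda\cup\{o,y,\#\}$. Whenever $\tau_{a,v}(s)$ is defined, we call the string
$$x(a,v,s)=o^{\,D-Cv-s}\;a\;o^{\,Cv+\tau_{a,v}(s)}$$
a *tile*. The left exponent is at least 1.

**Lemma 2.** *If $x(a,v,s)$ is a factor of $x(a',v',s')$, then $(a,v,s)=(a',v',s')$.*

*Proof.* Each tile has just one letter other than $o$, so $a=a'$. Comparing the runs on the two sides gives
$$Cv+s\ge Cv'+s',\qquad Cv+\tau_{a,v}(s)\le Cv'+\tau_{a,v'}(s').$$
Counter values are smaller than $C$, so $v\ge v'$ and $v\le v'$. Then $s\ge s'$ and $\tau_{a,v}(s)\le\tau_{a,v}(s')$. Since the map is strictly increasing, $s=s'$. □

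**Definition 8.** The *background rules* of a counter system are
$$X\to x\ \ \text{(for each tile } x),\qquad F\to yy,\qquad F\to oF,\qquad S\to\#X.$$
For $n\ge1$ and $b\in[q]^n$, the *counter grammar* $G_b$ consists of these rules and
$$r_b=S\to W(b_1)\cdots W(b_n)\,F,\qquad\text{where } W(v)=o^{Cv}\,X\,o^{D-Cv}.$$

With $S$ above $X$ and $F$, this is a flat LWFG. Different keys give different rules $r_b$, since the runs of $o$ determine $b_1,b_2,\dots$ in turn. For $u=a_1\cdots a_n$ we write
$$\langle u\rangle=(o^Da_1o^D)\cdots(o^Da_no^D),\qquad w(u)=\langle u\rangle\,o^R\,yy.$$

**Lemma 3.** *Every syntagma derived by $G_b$ has exactly one parse tree. The rule $r_b$ derives $w(u)$ if and only if $b$ accepts $u$. In that case the last symbol $F$ of $r_b$ spans $o^jyy$ for some $j\le R$.*

*Proof.* The syntagmas of categories $X$ and $F$ clearly have unique trees. The presence of $\#$ distinguishes the two rules for $S$. By Lemma 2 no tile is a proper prefix of another, so a string derived by $r_b$ splits among the symbols of $r_b$ in only one way.

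The string $W(v)$ derives exactly the strings $o^{D-s}\,a\,o^{D+\tau_{a,v}(s)}$. So a derivation of $w(u)$ consists of values $s_1,\dots,s_n$ for which every $s'_i=\tau_{a_i,b_i}(s_i)$ is defined, and a string $o^jyy$ for $F$. Comparing the runs of $o$ gives the conditions
$$s_1=0,\qquad s_{i+1}=s'_i\quad(i<n),\qquad j=R-s'_n.$$
They can be met exactly when $b$ accepts $u$. □

If two keys accept $u$, their trees for $w(u)$ differ only in how the occurrences of $o$ are attached. Knowing the structure of the sentence on all the other words would therefore not help the learner.

## 5 Data and Lattices of Counter Grammars

We now define data that can be written down without knowing the key. Let $x_0=x(z,0,0)$, and let
$$\rho=\langle z^n\rangle\,yy,\qquad \rho_0=\langle z^n\rangle\,o\,yy,\qquad \rho_i=\langle z^{i-1}e\,z^{n-i}\rangle\,yy\quad(1\le i\le n).$$
Every rule $r_b$ derives these strings and $w(z^n)$, with all counter values equal to 0.

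**Definition 9.** For $U\subseteq\Lambda^n$, let $E(U)$ consist of the following sentences:

- $\#x$ for every tile $x$;
- $\rho,\rho_0,\rho_1,\dots,\rho_n$ and $w(z^n)$;
- $w(u)$ for every $u\in U$.

The *counter input* for $U$ is the pair
$$\begin{aligned}
E_R&=\{(x,X):x\text{ a tile}\}\cup\{(yy,F),\ (oyy,F),\ (\#x_0,S),\ (\rho,S)\},\\
E_\sigma&=\{(x,X):x\text{ a tile}\}\cup\{(o^jyy,F):0\le j\le R\}\cup\{(w,S):w\in E(U)\}.
\end{aligned}$$

There are at most $|\Lambda|q(R+1)$ tiles, each of length $O(qR)$. Thus
$$N\le q^2\,(n+R+|\Lambda|+|U|)^{O(1)},\tag{1}$$
and the input can be computed in time polynomial in this bound.

**Lemma 4.** *If $b$ accepts every member of $U$, then $G_b$ fits the counter input and is conform with respect to $E_\sigma$. Its lattice is Boolean, with $2^{n+3}$ elements.*

*Proof.* By Lemma 3, $G_b$ derives $E(U)$, and all constituents of these sentences lie in $E_\sigma$. Conversely, each $(x,X)$ is a constituent of $\#x$, and each $(o^jyy,F)$ with $j\le R$ is a constituent of $w(z^n)$. So $E_\sigma$ is a sublanguage of $G_b$. The examples of the terminal rules have height 1, and those of the other three rules have height 2. So $E_R$ is representative. Condition 1 of Definition 5 follows from Lemma 3.

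*Condition 2.* By Lemma 2 and inspection, the only occurrence of one right hand side inside another is the factor $oF$ at the end of $r_b$. After it is replaced by $F$, the rule still derives no string containing $\#$. But $r_b$ already derives every sentence of $E(U)$ without $\#$. So the semantics does not grow.

*The lattice.* The right hand sides contain $n+3$ occurrences of nonterminals, which we call *slots*. The table gives the *default* string that each slot spans in the example of its rule. It also gives a *witness* from $E_\sigma$, in whose tree the slot spans another string.

| Slot | Default | Witness |
|---|---|---|
| $i$-th $X$ of $r_b$ | $x(z,b_i,0)$ | $(\rho_i,S)$ |
| $F$ of $r_b$ | $yy$ | $(\rho_0,S)$ |
| $X$ of $S\to\#X$ | $x_0$ | $(\#x(e,0,0),S)$ |
| $F$ of $F\to oF$ | $yy$ | $(ooyy,F)$ |

Let $H$ be obtained from $G_b$ by filling some slots with their defaults. Filling one more slot is a derivation step. Conversely, consider any derivation step from $H$. Expand to $G_b$ the tree in which the new rule derives its example. The node at the affected slot carries the rule of $G_b$ from which $r_B$ descends. By Lemma 3 this is the terminal rule for the default, so the step fills the slot.

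Hence $\mathcal L(G_b)$ consists of the $2^{n+3}$ grammars $H$, ordered by their sets of unfilled slots. Each has pairwise distinct right hand sides, so every step is determinate.

*Strict decrease.* While a slot is unfilled, its rule derives the witness in $H$. Indeed, the other slots of that rule take their defaults, $X$ derives every tile, and $F$ derives $yy$ and $oyy$ in every $H$. Once the slot is filled, the rule no longer derives the witness. Such a derivation would expand to a second tree for the witness in $G_b$, contrary to Lemma 3. This completes Condition 3. □

**Lemma 5.** *Every flat LWFG $G$ that fits the counter input equals $G_b$ for some key $b$ that accepts every member of $U$.*

*Proof.* Every nonterminal has a rule and hence an example, so the nonterminals are $S,X,F$. We use two facts.

- (a) Every word in the right hand side of a rule occurs in the example of that rule.
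- (b) Every parse tree uses a terminal rule. Its yield therefore contains the string of that rule's example as a factor.

*Terminal rules.* Let $x$ be a tile or $yy$. By Lemma 2 and inspection, the string of no other example is a factor of $x$. By (b), the rule whose example has string $x$ is terminal. Thus $G$ contains $F\to yy$ and all the tile rules, and $X$ derives only tiles. Three rules remain. We call them $r_F$, $r_\#$ and $r_\rho$, after their examples $oyy$, $\#x_0$ and $\rho$.

*First restrictions.* By (a), the word $\#$ occurs only in $r_\#$. It must occur there, since $G$ derives $\#x_0$, and it is then the first symbol. So a tree for $\rho$ does not use $r_\#$. A lowest $S$-node in this tree uses $r_\rho$, which therefore has no $S$ on its right hand side.

The rule $r_F$ contains neither $z$ nor $X$, because its example has no letter of $\Lambda$. Since $\rho$ contains $z$, the rule $r_\rho$ must contain $z$ or $X$. Consequently every string derived from $S$ contains $\#$ or a letter of $\Lambda$.

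*The rule $r_F$.* Any nonterminal on its right hand side is now forced to be $F$, and by (b) it spans $yy$ or $oyy$ in the example. So the right hand side is $oyy$, $oF$ or $F$. Since $G$ derives $(ooyy,F)$, it is $oF$. Thus $F$ derives exactly $o^*yy$.

*The rule $r_\#$.* The rule $r_\rho$ must contain $y$ or $F$, so every string derived from $S$ contains $\#$ or $y$. Hence only $X$ derives $x_0$. By (b), $r_\#$ is $S\to\#x_0$ or $S\to\#X$. The sentence $\#x(e,0,0)$ cannot come from $r_\rho$, so $r_\#$ is $S\to\#X$.

*The rule $r_\rho$.* Its right hand side has exactly $n$ symbols from $\{z,X\}$. It derives $\rho_i$, so the $i$-th of them is $X$. In the tree for $\rho$, this $X$ spans a tile containing $z$, which is $x(z,b_i,0)$ for some $b_i\in[q]$. The right hand side is therefore
$$W(b_1)\cdots W(b_{n-1})\,o^{Cb_n}X\,\gamma,$$
where $\gamma=o^{D-Cb_n}yy$, or $\gamma=o^{D-Cb_n-j}F$ for some $j\ge0$.

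All tiles containing $z$ have length $D+1$. With the first form of $\gamma$, the rule could therefore not derive both $\rho$ and the longer string $\rho_0$. With the second form, the same count shows that $F$ spans $o^jyy$ in every tree for $\rho$. Such a tree has height $j+2$, while $h(r_\rho)=2$, so $j=0$.

Thus $G=G_b$. Since $G$ derives $w(u)$ for every $u\in U$, Lemma 3 shows that $b$ accepts every member of $U$. □

**Theorem 2.** *The flat LWFGs that fit the counter input for $U$ are exactly the grammars $G_b$ whose keys accept every member of $U$. If there is exactly one such key, the input is determining and $|\mathcal L|=2^{n+3}$.*

*Proof.* Combine Lemmas 4 and 5. □

## 6 Complexity of Grammar Induction

We use the isolation lemma in the following form [VV86; AB09, Chapter 17]. Let $Y\subseteq\{0,1\}^\nu$ be nonempty. Choose $k$ uniformly from $\{2,\dots,\nu+1\}$, and choose $k$ independent uniformly random affine equations over $\mathrm{GF}(2)$. Then, with probability at least $1/(8\nu)$, exactly one member of $Y$ satisfies all the equations.

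A standard consequence is that NP = RP if a randomized polynomial time algorithm finds the solution of every uniquely satisfiable 3-CNF formula.

**Theorem 3.** *There is a fixed set $P_0$ of 21 rules, over seven words and three nonterminals, with the following property. Unless NP = RP, no polynomial time learner succeeds on all determining inputs whose target is $P_0$ plus one rule.*

*Proof.* Take $q=R=2$ and $\Lambda=\{z,e,p,\bar p\}$. Let $\tau_{p,1}$ and $\tau_{\bar p,0}$ be the identity. Let $\tau_{p,0}$ and $\tau_{\bar p,1}$ be the map $s\mapsto s+1$ on $\{0,1\}$. There are $2+6+5+5=18$ tiles, so the set $P_0$ of background rules has 21 members.

Consider a 3-CNF formula on $n\ge3$ variables. We may assume that each clause has three distinct variables. Indeed, a shorter clause $K$ can be replaced by $K\vee\xi$ and $K\vee\neg\xi$, for a variable $\xi$ not in $K$, without changing the solutions.

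Encode a clause by the word whose $i$-th letter is $p$, $\bar p$ or $e$, according as variable $i$ occurs positively, negatively or not at all. The counter records the number of false literals. So a key accepts this word exactly when it satisfies the clause. If the formula has a unique solution $b$, then Theorem 2 gives a determining input of polynomial size with target $G_b$, and $b$ can be read from $r_b$. □

For the quantitative bounds we use a common intermediate problem.

**Definition 10.** A *covering instance* consists of sets $T_{j,i}\subseteq\{0,1\}^g$, for $1\le j\le M$ and $1\le i\le n$. A *solution* is a tuple $b\in(\{0,1\}^g)^n$ such that for every $j$ there is an $i$ with $b_i\in T_{j,i}$.

**Lemma 6.** *A covering instance can be randomly mapped to a counter input with the same $n$, with $q=2^g$, and with $N\le4^g(n+g+M)^{O(1)}$, in time polynomial in this bound. If the instance has a solution, then with probability at least $1/(8ng)$ the input is determining and the key of its target is a solution.*

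*Proof.* Identify $[q]$ with $\{0,1\}^g$, and add isolating equations on the $ng$ bits of $b$. Each covering condition and each equation has the form
$$\varphi_1(b_1)+\cdots+\varphi_n(b_n)\in I,\qquad \varphi_i:[q]\to\{0,1\}.$$
For a covering condition, $\varphi_i$ is the indicator of $T_{j,i}$ and $I=\{1,\dots,n\}$. For an equation, $\varphi_i$ is the parity of the relevant bits of $b_i$, and $I$ consists of the even or the odd numbers.

Take $R=\max(n,2)$. For each condition introduce new letters $a_1,\dots,a_n$, with $\tau_{a_i,v}(s)=s+\varphi_i(v)$ whenever this is at most $R$. Restrict $\tau_{a_n,v}$ further to the arguments whose image lies in $I$. These maps are strictly increasing, and $b$ accepts $a_1\cdots a_n$ exactly when it meets the condition. Let $U$ consist of these words, and apply Theorem 2 and (1). □

A learner thus solves covering instances in $O(ng)$ trials. In each trial we stop the learner at its time bound and check whether its output yields a solution. Below, *CNF-SAT* is satisfiability for formulas of size $M$ on $\nu\le M$ variables, with no bound on clause width.

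**Theorem 4.** *Suppose that a learner succeeds on all determining counter inputs, and let $f$ be a computable function.*

1. *If the learner runs in time $f(|\mathcal L|)\,N^{O(1)}$, then Dominating Set has a randomized fixed-parameter algorithm.*
2. *If it runs in time $f(|\mathcal L|)\,N^{o(\log|\mathcal L|)}$, then for every $\delta>0$, CNF-SAT has a randomized algorithm with running time $2^{\delta\nu}M^{O(1)}$.*

*Proof.* For the first claim, we seek a dominating set of size at most $n$ in a graph with $M\ge2$ vertices. Put $g=\lceil\log M\rceil$ and map $\{0,1\}^g$ onto the vertices. Let $T_{j,i}$ be the preimage of the closed neighborhood of vertex $j$. Lemma 6 gives inputs of polynomial size, and $|\mathcal L|=2^{n+3}$ depends only on the parameter.

For the second claim, fix a large $n$. Divide the variables into $n$ groups of size $g=\lceil\nu/n\rceil$, adding dummy variables as needed. Let $T_{j,i}$ be the set of assignments to group $i$ that satisfy clause $j$. Then $N\le2^{2\nu/n}M^{O(1)}$ and $\log|\mathcal L|=n+3$.

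Constructing the input and running the learner take time $\bigl(2^{2\nu/n}M^{O(1)}\bigr)^{\varepsilon_nn}$, up to a factor depending only on $n$, where $\varepsilon_n\to0$. It suffices to choose $n$ with $2\varepsilon_n\le\delta$. □

Dominating Set is W[2]-complete [DF95], so even a small lattice is unlikely to make induction easy. The second claim matches Theorem 1 up to the constant in the exponent.

We next ask how much annotation would remove the difficulty. A *hint* is a bit string given to the learner, which may depend on the input and the target in any way. For $q=2$, a hint of $n$ bits is enough. It is the key, which amounts to the full parse tree of $\rho$.

**Theorem 5.** *Let $0<\varepsilon<1$. Suppose that a polynomial time learner succeeds on every determining counter input with $q=2$, when given a suitable hint of at most $(1-\varepsilon)n$ bits. Then CNF-SAT has a randomized algorithm with running time $2^{(1-\varepsilon)\nu}M^{O(1)}$.*

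*Proof.* Use the preceding reduction with $g=1$ and $n=\nu$, so that $N=M^{O(1)}$. In each trial, run the learner on all hints, of which there are fewer than $2^{(1-\varepsilon)\nu+1}$. □

These results leave open whether a learner could describe the language well without finding the target grammar. To exclude this we use the decisional Learning with Errors (LWE) assumption. For an integer $c$, let $\|c\|$ be its distance to the nearest multiple of $q$.

**Assumption (LWE).** There are efficiently computable primes $q=q(n)$ with $5\le q\le n^{O(1)}$, and efficiently samplable distributions $\chi$ on $\{\eta\in\mathbb Z_q:\|\eta\|\le q/8\}$, with the following property. Let $b\in\mathbb Z_q^n$ be uniform. Then any polynomial number of independent pairs $(t,\ t\cdot b+\eta)$, with $t\in\mathbb Z_q^n$ uniform and $\eta\sim\chi$, are computationally indistinguishable from uniform pairs.

Regev [Reg09] derives this for discretized Gaussian noise from the worst-case quantum hardness of approximating shortest vector problems within polynomial factors. With his parameters, truncating the noise at $q/8$ changes it only negligibly.

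We use a counter system with this $q$ and with $R=n(q-1)$. Besides $z$ and $e$, it has letters $a_\ell$ and $a_{\ell,c}$ for $\ell,c\in\mathbb Z_q$. At key value $v$, both letters add $(\ell v\bmod q)$ to the counter, provided the result $s'$ is at most $R$. The letter $a_{\ell,c}$ also requires $\|s'-c\|\le q/8$. Put
$$u(t,c)=a_{t_1}\cdots a_{t_{n-1}}\,a_{t_n,c}.$$
The counter cannot overflow in $n$ steps. By Lemma 3,
$$w(u(t,c))\text{ is a sentence of }G_b\iff\|t\cdot b-c\|\le q/8.\tag{2}$$

**Definition 11.** A *random sentence* of $G_b$ is $w(u(t,c))$, where $t$ is uniform and $c=t\cdot b+\eta$ with $\eta\sim\chi$. A *test pair* consists of a fresh random sentence $w(u(t,c))$ and the string $w(u(t,c'))$, presented in random order. Here $c'=c\pm(q-1)/2$, with a uniformly random sign.

The two strings differ in one word. Since $(q-1)/2-q/8>q/8$, exactly one of them is grammatical.

**Theorem 6.** *Let $b$ be uniform, and let $M=M(n)\ge n\log q+n$ be a polynomial. Form the counter input whose set $U$ comes from $M$ independent random sentences of $G_b$.*

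1. *The grammar $G_b$ is conform with respect to this input. With probability at least $1-2^{-n}$, the input is determining.*
2. *Under LWE, no randomized polynomial time algorithm, given the input and a test pair, selects the grammatical string with probability non-negligibly above $1/2$.*

*Proof.* Conformity follows from (2) and Lemma 4. For a fixed $b'\ne b$, the value $t\cdot(b'-b)$ is uniform, because $q$ is prime. So $G_{b'}$ derives a random sentence with probability at most $(q/4+1)/q\le1/2$. The probability that some $b'\ne b$ accepts all of $U$ is at most $q^n2^{-M}\le2^{-n}$. Theorem 2 now gives the first claim.

For the second claim, suppose we receive $M+1$ pairs $(t,c)$. We build the counter input from the first $M$, which takes polynomial time and does not require the key. We build a test pair from the last one. We run the algorithm within its time bound, and report 1 if it selects the string made from $c$. If it makes no selection, we select at random.

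On LWE pairs this is exactly the experiment in the statement. On uniform pairs, $(c,c')$ is independent of $t$ and of the input, and has the same distribution as $(c',c)$. We then report 1 with probability exactly $1/2$. A non-negligible advantage would therefore contradict LWE. □

## 7 Conclusions

Representative examples and a conform sublanguage can determine a grammar without making it efficiently learnable, unless NP = RP. Under the further assumptions stated above, exhaustive search has the best possible exponent up to a constant factor, and an annotation that restores efficiency may need almost as many bits as specifying the missing parse tree. Under LWE, predicting grammaticality is hard as well.

The reason is that conformity describes only the steps below the target. It guarantees that every correct generalization gains data. The argument in [Mur05, Section 6] also uses the converse, that a generalization which gains data stays in the lattice. This fails when possible constituents overlap, even though there are no unary chains and each factor matches at most one rule.

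Our bounds concern learners that must handle every admissible input, as Theorem 4 of [Mur05] requires, or the random inputs of Theorem 6. They do not exclude efficient learning from a teacher who selects the examples so as to reveal their bracketing.

## A Example

Table 1 lists the tiles of Theorem 3, for which $C=3$ and $D=6$.

| Letter | $v=0$ | $v=1$ |
|---|---|---|
| $z$ | $o^6z$ | $o^3zo^3$ |
| $e$ | $o^6e,\ o^5eo,\ o^4eo^2$ | $o^3eo^3,\ o^2eo^4,\ oeo^5$ |
| $p$ | $o^6po,\ o^5po^2$ | $o^3po^3,\ o^2po^4,\ opo^5$ |
| $\bar p$ | $o^6\bar p,\ o^5\bar po,\ o^4\bar po^2$ | $o^3\bar po^4,\ o^2\bar po^5$ |

Table 1: The right hand sides of the 18 rules for $X$.

Let $n=3$ and $U=\{p,\bar p\}^3\setminus\{\bar p\bar p\bar p\}$. The only key that accepts all of $U$ is $111$. So the input is determining, and the missing rule is
$$r_{111}=S\to o^3\,X\,o^6\,X\,o^6\,X\,o^3\,F.$$
For instance, it parses $w(p\bar pp)$ as
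$$o^3\,(o^3po^3)\,o^6\,(o^3\bar po^4)\,o^6\,(o^2po^4)\,o^3\,(oyy).$$

Top starts from the bottom grammar and applies generalization steps as long as they enlarge the semantics of a rule. Its chain recovery phase does nothing here, because the examples have distinct strings. After recovering $F\to oF$ and $S\to\#X$, it may continue as in Table 2. In each step the replaced factor is the right hand side of exactly one rule, as [Mur05, Definition 16] demands.

| Current rule | Factor replaced | A sentence gained |
|---|---|---|
| $S\to o^6z\,o^{12}z\,o^{12}z\,o^6yy$ | | |
| $S\to X\,o^{12}z\,o^{12}z\,o^6yy$ | $o^6z$ | $\rho_1$ |
| $S\to X\,o^6X\,o^{12}z\,o^6yy$ | $o^6z$ | $\rho_2$ |
| $S\to X\,o^6X\,o^6X\,o^6yy$ | $o^6z$ | $\rho_3$ |
| $S\to X\,o^6X\,o^6X\,o^6F$ | $yy$ | $\rho_0$ |

Table 2: A run of Top that leaves the lattice of the target.

The result is $G_{000}$, which derives all the data except $w(ppp)$. In that sentence the first two tiles must be $o^6po$ and $o^5po^2$, and no tile begins with $o^4p$. The only remaining generalization replaces the final $oF$ by $F$, and it does not gain this sentence. So Top stops with a grammar that is not the target and does not derive its own input.

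One might instead read Definition 16 of [Mur05] as allowing a step only when a single rule $r_B$ gives a gain anywhere in the right hand side. Then Top never generalizes the first row of Table 2, since both $X\to o^6z$ and $X\to o^3zo^3$ give a gain. It fails under this reading too.
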